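# Functional Output Regression from Partially Observed Functions: A Universal Sparse-to-Dense Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In functional output regression, each of the $n$ training functions is often measured at only $m$ random locations. In several specific models, the optimal risk is known to be that of $n$ fully observed functions plus that of $nm$ independent measurements. We show that this is a general law of agnostic learning. Let $n(\varepsilon,m)$ be the number of functions needed to reach excess risk $\varepsilon$. For every bounded hypothesis class and every convex integral loss of the residual, it equals $n(\varepsilon,\infty)+n(\varepsilon,1)/m$, up to a constant rescaling of $\varepsilon$ and a factor polynomial in $1/\varepsilon$. Neither depends on the class or on $m$. The upper bound converts any learner for fully observed functions into one for partially observed functions. The lower bound holds even for adaptively chosen locations. For convex classes with regular fast rates, the square loss and proper learners, we prove the law up to constant factors. Finally, we show that a factor $1/\varepsilon$ is unavoidable in general, and that the law is false for well-specified models.

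## 1 INTRODUCTION

In medical imaging, speech processing or the simulation of physical systems, the quantity to be predicted is often a whole function. This is the problem of functional output regression (FOR). The training functions are seldom available in full, so two resources limit accuracy: the number $n$ of functions and the number $m$ of measurements on each.

For the mean of a random function with smoothness $s$, Cai and Yuan (2011) found the minimax rate $n^{-1}+(nm)^{-2s/(2s+1)}$. The first term is the rate for $n$ complete functions, and the second is the rate for $nm$ independent measurements. Similar sparse-to-dense transitions have since been derived model by model. For nonlinear FOR, Bouche et al. (2021) formulate the problem with a general hypothesis class and a general integral loss. They prove guarantees for a kernel ridge estimator on a fixed dictionary, and adapt it to partial observations by plugging in estimated scalar products. Section 5.1 reviews these results.

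In this paper we ask whether *every* learner for complete functions can be adapted to partial observations, and whether the two-term formula holds for *every* class. A direct approach would be to estimate the empirical risk from the measurements and minimize it. This does not suffice. Some classes are learnable from arbitrarily fewer functions than uniform convergence requires (Section 5.2). A good learner may also rely on features of its training functions that no finite set of measurements reveals. We therefore feed it artificial functions, built so that doing well on them forces it to do well on the real ones.

**Contributions.** We prove the sparse-to-dense law for arbitrary classes, with no smoothness assumption on the outputs (Theorem 4.1 and Corollary 4.1). This characterizes learnability from partial observations. It also shows that uniformly random locations are optimal among adaptive designs, up to factors polynomial in $1/\varepsilon$. For convex classes and the square loss, we obtain the proper minimax rate for all $(n,m)$ from the two extreme cases $m=1$ and $m=\infty$ (Theorem 4.2). Two examples delimit the law (Proposition 5.1).

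**Notations and context.** We write $[n]=\{1,\dots,n\}$. The output domain is $\Theta=[0,1]$ with Lebesgue measure $\mu$; the proofs are the same for any compact subset of $\mathbb R^q$ of unit volume. Random functions are jointly measurable. Learners are measurable and may be randomized. The constant $C$ may change from line to line, and $\asymp$ denotes equality up to constant factors.

## 2 LEARNING FROM PARTIAL OBSERVATIONS

### 2.1 Functional output regression

Let $(X,Y)$ have an unknown law $\rho$, with $X$ in a measurable space $\mathcal X$ and $Y:\Theta\to[-2,2]$. A predictor is a function $g:\mathcal X\times\Theta\to[-2,2]$, and its risk is
$$\mathcal R(g)=\mathbb E\int_\Theta l\big(Y(\theta),g(X,\theta)\big)\,d\theta .$$
It is compared with the best element of a class $\mathcal F$. We make two assumptions throughout.

**Assumption 2.1.** The class $\mathcal F$ is a nonempty set of measurable functions $\mathcal X\times\Theta\to[-1,1]$. Each is the pointwise limit of a sequence from a fixed countable subclass.

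**Assumption 2.2.** The ground loss is $l(y,a)=\psi(y-a)$, where $\psi:\mathbb R\to\mathbb R$ is convex, $\psi(0)=0$, and $\psi>0$ elsewhere.

*Remark.* This covers the square, absolute, pinball, Huber and logcosh losses. We write $\Lambda$ for the Lipschitz constant of $\psi$ on $[-4,4]$, so that $0\le l\le4\Lambda$, and we set $\kappa=\min(\psi(1),\psi(-1))$.

In the *fully observed* setting, denoted by $m=\infty$, the learner receives $n$ independent copies of $(X,Y)$. In the *partially observed* setting it receives $n$ independent *records*
$$Z=\big(X,(\theta_p,Y(\theta_p))_{p\in[m]}\big),$$
where the locations $\theta_p$ are i.i.d. uniform and independent of $(X,Y)$.

### 2.2 Minimax quantities

**Definition 2.1. (Minimax risk and sample complexity)** We set
$$\mathcal E(n,m)=\inf_{\widehat g}\sup_\rho\Big(\mathbb E\,\mathcal R(\widehat g)-\inf_{f\in\mathcal F}\mathcal R(f)\Big),\qquad n(\varepsilon,m)=\inf\{n\ge1:\mathcal E(n,m)\le\varepsilon\}.$$
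We write $\mathcal E_{\rm pr}(n,m)$ when the infimum is restricted to *proper* learners, whose output lies in $\mathcal F$.

**Definition 2.2. (Entropy)** For $j\in\{1,2\}$, $H_j(\delta)$ is the supremum of $\log M$ over finitely supported laws $P$ on $\mathcal X$ and functions $f_1,\dots,f_M\in\mathcal F$ whose pairwise distances in $L^j(P\otimes\mu)$ exceed $\delta$.

*Remark.* Given $P$, scan the countable subclass and keep each function that lies at distance more than $\delta$ from those already kept. This gives a $\delta$-net of $\mathcal F$ with at most $e^{H_j(\delta)}$ elements, which we call the greedy net.

## 3 LEARNING BY IMPUTATION

Let $\mathcal A$ be any learner that takes $T$ fully observed examples. Fix integers $K,B\ge1$ and a scale $\delta>0$. Let $V$ be the regular grid of $K+1$ points on $[-2,2]$.

For a record $Z$, the *prefix* $Z^p$ consists of its input and its first $p-1$ measurements.

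**Definition 3.1. (Imputer)** An imputer $q$ assigns a distribution $q(\pi,\theta)$ on $V$ to each prefix $\pi$ and location $\theta$. To *complete* a record $Z$ with $q$, draw $p$ uniformly in $[m]$ and $U$ uniformly in $[0,1]$. Keep the input, and take as output the function whose value at $\theta$ is the $U$-quantile of $q(Z^p,\theta)$.

We extend $l$ linearly to distributions in its first argument. The quantity
$$\gamma(q,Z,p;f)=l\big(q(Z^p,\theta_p),f(X,\theta_p)\big)-l\big(Y(\theta_p),f(X,\theta_p)\big)$$
measures how much worse $f$ looks on the imputed value than on the true one. For a distribution $w$ on a finite subset of $\mathcal F$ and $p\le m+1$, we define the updated distribution
$$w[q,Z^p](f)\propto w(f)\exp\Big(\eta_1\sum_{j<p}\gamma(q,Z,j;f)\Big).$$
It depends on $Z$ only through $Z^p$.

**Algorithm 1: Prediction at an input $x$**

**Input:** $n=K(2T+B)$ records, all initially unused.

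**Initialize:** Let $G$ be the greedy $\delta$-net in $L^1$ for the empirical law of all $n+1$ inputs, including $x$. Let $w$ be uniform on $G$, and let $q_1$ be uniform on $V$.

**For** $k=1,\dots,K$:

1. Draw $T$ unused records uniformly with replacement, then mark them as used. Complete them independently with $q_k$, and run $\mathcal A$ to obtain $g_k$.
2. For $s=1,\dots,B$: set $w_{k,s}=w$, draw an unused record $Z$ uniformly, mark it as used, and replace $w$ by $w[q_k,Z^{m+1}]$.
3. For $v\in[-2,2]$, define
$$r_k(\pi,\theta;v)=l\big(v,g_k(x_\pi,\theta)\big)-\frac1B\sum_{s=1}^B\sum_{f\in G}w_{k,s}[q_k,\pi](f)\,l\big(v,f(x_\pi,\theta)\big),$$
where $x_\pi$ is the input of $\pi$. Set $q_{k+1}(\pi,\theta)(v)\propto\exp\big(\eta_2\sum_{j\le k}r_j(\pi,\theta;v)\big)$ for $v\in V$.

**Output:** $\frac1K\sum_kg_k(x,\cdot)$.

The step sizes are given by $4\Lambda\eta_1=\sqrt{2\log|G|/(KBm)}$ and $4\Lambda\eta_2=\sqrt{2\log(K+1)/K}$.

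The weights $w$ are updated after each measurement, including within a record. This is why the entropy of the class is divided by the total number of measurements. The imputer runs a separate online algorithm at each pair $(\pi,\theta)$. This is why the complexity of the predictors returned by $\mathcal A$ plays no role.

## 4 THEORETICAL ANALYSIS

### 4.1 Arbitrary classes

In this section $C$ depends only on $\psi$. We take $0<\varepsilon\le1/e$ and set $L=\log(1/\varepsilon)$. The proofs are in Section B of the Supplement. We start with the guarantee for Algorithm 1.

**Proposition 4.1. (Reduction)** *For all $T,K,B,m\ge1$ and $\delta>0$,*
$$\mathcal E\big(K(2T+B),m\big)\le\mathcal E(T,\infty)+2\Lambda\delta+4\Lambda\left(\sqrt{\frac{2\log(K+1)}K}+\frac3K+\sqrt{\frac{2H_1(\delta)}{KBm}}\right).$$

The converse applies to more powerful learners. An *$N$-measurement learner* may know the law of $X$ and draw any finite number of examples. It sees all their inputs and evaluates their outputs at $N\ge1$ points in total. It chooses adaptively which function to measure and where.

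**Proposition 4.2. (Adaptive designs)** *If an $N$-measurement learner has expected excess risk at most $\varepsilon$ for every $\rho$, then $H_1(C\varepsilon)\le CNL^2/\varepsilon^2$.*

Together they give our main result.

**Theorem 4.1.** *For every class $\mathcal F$ and every finite $m\ge1$,*
$$\max\left\{n(\varepsilon,\infty),\ \frac{\varepsilon^2H_1(C\varepsilon)}{CL^2m}\right\}\ \le\ n(\varepsilon,m)\ \le\ \frac C{\varepsilon^2}\left(L\,n(\varepsilon/2,\infty)+\frac{H_1(\varepsilon/C)}m\right).$$

**Corollary 4.1. (Sparse-to-dense law)** *Let $S(\varepsilon,m)=n(\varepsilon,\infty)+n(\varepsilon,1)/m$.*

1. *For every class and every finite $m\ge1$,*
$$\frac{\varepsilon^4}{CL^2}\,S(C\varepsilon,m)\ \le\ n(\varepsilon,m)\ \le\ \frac{CL^2}{\varepsilon^4}\,S(\varepsilon/C,m).$$
2. *For any fixed finite $m$, $\mathcal E(n,m)\to0$ if and only if $H_1(\delta)<\infty$ for all $\delta>0$.*
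3. *Suppose that $\varepsilon\le1/C$ and that some learner reaches excess risk $\varepsilon$ with $n$ functions and $N$ adaptive measurements. Then $n(C\varepsilon,\lceil N/n\rceil)\le CL^2n/\varepsilon^4$.*

At a fixed accuracy, the two resources thus do not interact. It is enough to have as many functions as the dense problem requires, and as many measurements as the sparse problem requires. Learnability from partial observations depends neither on $m$ nor on the loss.

*Remark.* Learnability from complete functions is strictly weaker. An infinite orthonormal family of $\pm1$-valued functions of $\theta$ alone has $H_1(1/2)=\infty$. For the square loss it is learned by averaging the complete outputs.

### 4.2 Convex classes

The powers of $1/\varepsilon$ above matter when rates are polynomial. We now remove them for convex classes, the square loss and proper learners. The proofs are in Section C of the Supplement. Define
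$$J(r)=\int_0^r\sqrt{1+H_2(u)}\,du,\qquad\omega(N)=\inf_{r>0}\Big(r^2+\frac{J(r)^2}{Nr^2}\Big).$$

**Proposition 4.3.** *Let $\mathcal F$ be convex and $\psi(u)=u^2$. There is an absolute constant $C$ such that, for all $n,k,m\ge1$,*
$$\mathcal E_{\rm pr}(n+4k,m)\le\tfrac57\,\mathcal E_{\rm pr}(n,m)+C\big(\mathcal E_{\rm pr}(k,\infty)+\omega(km)\big).$$

**Theorem 4.2.** *Let $\mathcal F$ be convex and $\psi(u)=u^2$. Suppose that*
$$\mathcal E_{\rm pr}(n,\infty)\asymp\varphi(n)\quad\text{and}\quad\mathcal E_{\rm pr}(N,1)\asymp N^{-b},$$
*where $n\varphi(n)$ is positive and nondecreasing and $1/2<b<1$. Then, uniformly in $n,m\ge1$,*
$$\mathcal E_{\rm pr}(n,m)\asymp\varphi(n)+(nm)^{-b}.$$

Nothing else is assumed about the class. When $\varphi(n)=n^{-a}$, the transition occurs at $m\asymp n^{a/b-1}$. The values $a=1$ and $b=2s/(2s+1)$ give the exponents of Cai and Yuan (2011).

## 5 SCOPE OF THE RESULTS

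### 5.1 Related works

**Mean functions.** The transition is studied by Cai and Yuan (2011) and Zhang and Wang (2016), and for other losses by Li (2026) and Kalogridis et al. (2026). Yan and Yao (2023) prove an upper bound for general classes, with dense term $1/n$. In their model no input is shared by the measurements of one function. With such an input, the dense problem is itself an arbitrary learning problem.

**Regression.** Bouche et al. (2021) prove upper bounds for a fixed dictionary and obtain consistency when $m\asymp\sqrt n$. Yan and Yao (2026) determine minimax rates for well-specified functional linear models. They also treat discretized inputs, which we do not. We know of no earlier two-sided result for arbitrary classes.

**Vector-valued learning.** Raman et al. (2023) characterize learnability with finitely many outputs. Maurer (2016) and Park and Muandet (2023) give uniform convergence tools for fully observed outputs. Shalev-Shwartz et al. (2010) showed that learning can be possible without uniform convergence.

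**Techniques.** Labels that fool a family of loss-based tests appear in work on outcome indistinguishability (Dwork et al., 2021; Gopalan et al., 2023). Hopkins et al. (2022) run black-box learners on artificial labels. Treating the test input symmetrically goes back at least to Haussler et al. (1994).

Entropy lower bounds for realizable classification are due to Benedek and Itai (1991) and, for adaptive queries, to Kulkarni et al. (1993). The entropy-decrement step in Proposition 4.2 follows the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

Proposition 4.3 uses offset Rademacher complexities (Liang et al., 2015), chaining with truncation (Ossiander, 1987) and minibatch proximal steps (Wang et al., 2017).

### 5.2 Two limits of the law

Let $n_{\rm ws}$ and $S_{\rm ws}$ be the analogues of $n$ and $S$ when $\rho$ is required to be *well specified*, meaning that $\mathbb E[Y\mid X]\in\mathcal F$. The following is proved in Section D of the Supplement.

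**Proposition 5.1.** *Take the square loss. Below, $C$ is absolute and $\varepsilon'$ is any number in $(0,1/e]$.*

1. *Fix $\varepsilon\le1/e$ and $m=\lceil\varepsilon^{-2}\rceil$. For every large integer $d$ there is a class of $\lceil e^d\rceil$ functions with*
$$n(\varepsilon',\infty)\le C\varepsilon'^{-2}\log(1/\varepsilon'),\qquad n(\varepsilon',1)\le Cd/\varepsilon',\qquad n(\varepsilon,m)\ge d/12.$$
2. *For every $m\ge4$ there is a finite class with $S_{\rm ws}(\varepsilon',m)\le Cm/\varepsilon'$ and $n_{\rm ws}(1/4,m)\ge m^2/4$.*

Letting $d\to\infty$ in the first example shows that the upper bound of Corollary 4.1 must lose a factor of order $1/\varepsilon$. It also shows that the term $H_1/(m\varepsilon^2)$ of Theorem 4.1 is attained. In that example, uniform convergence requires of order $d$ complete functions, although $n(\varepsilon',\infty)$ is bounded independently of $d$.

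The second example shows that no law of this kind holds for all well-specified models, even at a fixed accuracy.

## 6 CONCLUSION

For arbitrary classes, agnostic FOR from partial observations reduces to two problems: learning from complete functions, and learning from one measurement per function. For general classes the best power of $1/\varepsilon$ in this reduction lies between $1$ and $4$ for the square loss, and we have not determined it. Our constant-factor result is restricted to proper learners, the square loss and $b>1/2$. Algorithm 1 is not computationally efficient in general, since it maintains weights on a net.

---

# SUPPLEMENTARY MATERIAL

Section A gathers standard tools. Sections B and C prove the results of Sections 4.1 and 4.2. Section D constructs the two examples. When a minimax value or a supremum is not attained, we use a learner or a point within an arbitrarily small error of it, and we omit that error.

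## A SUPPORTING RESULTS

**Lemma A.1.** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) *Consider $M$ experts with arbitrary gains in $[-R,R]$ over $t$ steps. Exponential weights, started uniformly with step size $R^{-1}\sqrt{2\log M/t}$, has average gain at least that of the best expert minus $R\sqrt{2\log M/t}$.*

**Lemma A.2.** *In lower bounds for the square loss, one may use measurements that are conditionally independent signs with any prescribed measurable mean $t(x,\theta)\in[-1,1]$.*

*Proof.* Split $\Theta$ into $k$ equal intervals. For each example, attach an independent uniform variable to each interval. Let the sign at $\theta$ be $+1$ when the variable of its interval is at most $(1+t(X,\theta))/2$, and $-1$ otherwise.

The regression function is $t$, so the excess risk of a predictor does not depend on $k$. The measured signs are conditionally independent unless two locations of one record share an interval. This has probability at most $nm^2/k$. Since risks are bounded, we may let $k\to\infty$. ∎

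The next lemma is the argument of Yang and Barron (1999).

**Lemma A.3.** *Take the square loss. Let $f_1,\dots,f_M\in\mathcal F$ be at pairwise distance more than $\delta$ in $L^2(P\otimes\mu)$. Suppose they are covered by $M'$ balls of radius $r$ centered in $\mathcal F$. If $\log M\ge2(\log M'+nmr^2/3+\log2)$, then $\mathcal E(n,m)\ge\delta^2/8$.*

*Proof.* Draw $j$ uniformly and use independent measurements in $\{-2,2\}$ with mean $f_j$. The excess risk of $g$ is then $\|g-f_j\|^2$.

The Kullback–Leibler divergence between two such measurements with means $a,a'\in[-1,1]$ is at most $(a-a')^2/3$. Comparing with the uniform mixture over the $M'$ centers bounds the information between $j$ and the sample by $\log M'+nmr^2/3$.

By Fano's inequality, the element closest to the learner's output differs from $f_j$ with probability at least $1/2$. In that case the excess risk is at least $\delta^2/4$. ∎

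## B PROOFS FOR SECTION 4.1

### B.1 Proof of Proposition 4.1

Let $\mathcal A$ be minimax for $T$ complete examples. Fix $\rho$ and $f^*\in\mathcal F$. Attach $m$ independent uniform locations to the test example to form a record $Z$. The algorithm sees only its input $X$.

Let $f^\circ$ be the first element of $G$ within distance $\delta$ of $f^*$. Both $G$ and $f^\circ$ are symmetric functions of the $n+1$ inputs, so
$$\mathbb E\int|f^\circ-f^*|(X,\theta)\,d\theta\le\delta.\tag{1}$$

**Decomposition.** Draw $p$ uniformly in $[m]$, and set $\theta=\theta_p$ and $y=Y(\theta)$. The location $\theta$ is uniform and independent of $X$, $Y$, $Z^p$ and the run of the algorithm. Below, predictors are evaluated at $(X,\theta)$, and $q_k$ and $r_k$ at $(Z^p,\theta)$. Put
$$\gamma_k(f)=l(q_k,f)-l(y,f),\qquad\bar\gamma_k=\frac1B\sum_s\sum_{f\in G}w_{k,s}[q_k,Z^p](f)\,\gamma_k(f).$$
By the definition of $r_k$, we have $r_k(y)-r_k(q_k)=l(y,g_k)-l(q_k,g_k)+\bar\gamma_k$. Hence
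$$l(y,g_k)-l(y,f^\circ)=\underbrace{r_k(y)-r_k(q_k)}_{\mathrm I_k}+\underbrace{l(q_k,g_k)-l(q_k,f^\circ)}_{\mathrm{II}_k}+\underbrace{\gamma_k(f^\circ)-\bar\gamma_k}_{\mathrm{III}_k}.\tag{2}$$

**First term.** At the fixed pair $(Z^p,\theta)$, the sequence $(q_k)$ is exponential weights on $V$ with gains $r_k\in[-4\Lambda,4\Lambda]$. Each $r_k$ is $2\Lambda$-Lipschitz in $v$, and $y$ is within $2/K$ of $V$. Lemma A.1 gives, for every realization,
$$\frac1K\sum_k\mathrm I_k\le4\Lambda\sqrt{\frac{2\log(K+1)}K}+\frac{4\Lambda}K.$$

**Exchangeability.** Put the $n+1$ records in a uniformly random order and condition on the resulting list. This fixes $G$ and $f^\circ$, and the index $I$ of the test record is uniform.

At any time, let the *history* consist of the indices drawn so far and the auxiliary randomness used so far. Let $\mathcal U$ be the set of indices not yet drawn, which contains $I$. The likelihood of a history is the same for every value of $I$ in $\mathcal U$. Therefore $I$ is uniform on $\mathcal U$ given the history. Moreover, $|\mathcal U|\ge n+1-K(T+B)>KT$.

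**Second term.** We first integrate over $\theta$. This shows that $\mathbb E[l(q_k,g_k)-l(q_k,f^*)]$ is the expected difference between the integral losses of $g_k$ and $f^*$ on the test record *completed with $q_k$*.

Now condition on the list and on the history at the start of round $k$, which fixes $q_k$. The index $I$ and the $T$ indices of step 1 are distributed as $T+1$ independent uniform draws from $\mathcal U$, conditioned on the last $T$ being different from the first. Removing this conditioning changes their law by at most $T/|\mathcal U|\le1/K$ in total variation.

Without the conditioning, the $T+1$ completed examples are i.i.d. with values in $[-2,2]$, so the guarantee of $\mathcal A$ applies to them. The difference of losses lies in $[-4\Lambda,4\Lambda]$. Using (1), we obtain
$$\mathbb E\,\mathrm{II}_k\le\mathcal E(T,\infty)+8\Lambda/K+\Lambda\delta.$$

**Third term.** Condition on the list and on the history just before the $s$-th draw of step 2 in round $k$. This fixes $q_k$ and $w_{k,s}$. The record $Z_{k,s}$ drawn next is uniform on $\mathcal U\setminus\{I\}$, hence marginally uniform on $\mathcal U$. It thus has the same conditional law as the test record. Consequently,
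$$\frac1K\sum_k\mathbb E\,\mathrm{III}_k=\frac1{KBm}\,\mathbb E\sum_{k,s,p}\Big(\gamma(q_k,Z_{k,s},p;f^\circ)-\sum_{f\in G}w_{k,s}[q_k,Z_{k,s}^p](f)\,\gamma(q_k,Z_{k,s},p;f)\Big).$$
The sum is the regret against $f^\circ$ of a single run of exponential weights on $G$, with $KBm$ steps. By Lemma A.1, the right-hand side is at most $4\Lambda\sqrt{2H_1(\delta)/(KBm)}$.

To conclude, average (2) over $k$, use the convexity of $l$ in the prediction, and apply (1) once more to replace $f^\circ$ by $f^*$. ∎

### B.2 Proof of Proposition 4.2

We run the learner on a sequence of problems. In each one, the noise is centered given what is already known, but is correlated with the hidden predictor.

Let $f_1,\dots,f_M$ be at pairwise distance more than $\delta$ in $L^1(P\otimes\mu)$, where $\delta=(7+4(1+\Lambda)/\kappa)\varepsilon$. Round $f_j$ toward zero to a multiple of $\varepsilon$, and call the result $a_j$. These functions take values in a set with at most $3/\varepsilon$ elements. Set $\Gamma=\log(3/\varepsilon)$ and $K=\lceil8\Gamma/\varepsilon^2\rceil$. It suffices to derive a contradiction from
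$$\log M\ge2(KN\Gamma+\log2).\tag{3}$$

**Construction.** Choose subgradients $d_+\in\partial\psi(1)$ and $-d_-\in\partial\psi(-1)$. By convexity, $d_\pm\ge\kappa$. Let $W$ be uniform on $[M]$. We define increasing $\sigma$-fields $\mathcal H_k$, starting from the trivial one.

Given $\mathcal H_k$, let $\nu_k(x,\theta)$ be the conditional law of $a_W(x,\theta)$, and put
$$t_k(x,\theta;a)=\int\operatorname{sign}(a-a')\,\nu_k(x,\theta)(da')\in[-1,1].$$
Let $\rho_k$ be the following law, which depends on $W$ and $\mathcal H_k$. Draw $X\sim P$ and an independent uniform variable $U$. Set $Y(\theta)=a_W(X,\theta)+\xi(\theta)$, where
$$\xi(\theta)=1\ \text{ if }\ U\le\frac{d_-+\kappa\,t_k(X,\theta;a_W(X,\theta))}{d_++d_-},\qquad\xi(\theta)=-1\ \text{ otherwise}.$$
Then $|Y|\le2$. The chosen subgradient of $\psi$ at $\xi(\theta)$ has mean $\kappa t_k$ with respect to $U$.

Run the learner on $\rho_k$ with fresh randomness, and let $g_k$ be its output. We obtain $\mathcal H_{k+1}$ by adding to $\mathcal H_k$ the inputs, the variables $U$, the learner's seed, and the values of $a_W$ at the $N$ measured points. These determine $g_k$.

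All the added variables except the last $N$ are independent of $(W,\mathcal H_k)$. Hence the mutual information between $W$ and $\mathcal H_k$ is at most $kN\Gamma$.

**Excess risk.** Draw $(X,\theta)\sim P\otimes\mu$ independently, and write $a=a_W(X,\theta)$. Apply the subgradient inequality to $\psi(\xi+a-g_k)-\psi(\xi)$. Since the risks of $a_W$ and $f_W$ differ by at most $\Lambda\varepsilon$, the learner's guarantee gives
$$(1+\Lambda)\varepsilon\ge\kappa\,\mathbb E[t_k(a)\,a]-\kappa\,\mathbb E[t_k(a)\,g_k].\tag{4}$$

Let $W'$ be a conditionally independent copy of $W$ given $\mathcal H_k$, and let $a'=a_{W'}(X,\theta)$. For $k<K$, Fano's inequality and (3) give $\mathbb P(W'\ne W)\ge1/2$. Therefore
$$\mathbb E[t_k(a)\,a]=\tfrac12\mathbb E|a-a'|\ge(\delta-2\varepsilon)/4.$$

For the other term, note that $\int t_k\,d\nu_k=0$. Conditioning on $(\mathcal H_{k+1},X,\theta)$ and applying Pinsker's inequality, we get
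$$|\mathbb E[t_k(a)\,g_k]|\le2\,\mathbb E\|\nu_{k+1}-\nu_k\|_1\le2\sqrt{2(h_k-h_{k+1})},$$
where $h_k\in[0,\Gamma]$ is the conditional Shannon entropy of $a$ given $(\mathcal H_k,X,\theta)$. For some $k<K$ we have $h_k-h_{k+1}\le\Gamma/K$, and the last bound is then at most $\varepsilon$.

For this $k$, (4) yields $\delta\le(6+4(1+\Lambda)/\kappa)\varepsilon$, a contradiction. ∎

### B.3 Proofs of Theorem 4.1 and Corollary 4.1

For the upper bound of the theorem, apply Proposition 4.1 with
$$T=n(\varepsilon/2,\infty),\qquad\delta=\frac\varepsilon{8\Lambda},\qquad K=\Big\lceil\frac{CL}{\varepsilon^2}\Big\rceil,\qquad B=\Big\lceil\frac{C(1+H_1(\delta))}{Km\varepsilon^2}\Big\rceil.$$
For the lower bound, a learner that sees complete functions can simulate measurements, so $n(\varepsilon,m)\ge n(\varepsilon,\infty)$. The other term is Proposition 4.2 with $N=m\,n(\varepsilon,m)$.

For the corollary we also need the bound
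$$n(\varepsilon,1)\le1+C\varepsilon^{-2}H_1(\varepsilon/C)\qquad\text{for all }\varepsilon>0.\tag{5}$$
To prove it, build $G$ as in Algorithm 1 and run exponential weights on $G$ through the $n$ one-point records, with gains $-l$. Predict with the average of the $n$ mixtures. Exchanging the $i$-th record with the test record changes neither $G$ nor the weights before step $i$. By Lemma A.1 and (1), the excess risk is at most $\Lambda\delta+4\Lambda\sqrt{2H_1(\delta)/n}$. This gives (5).

*Part 1.* For the upper bound, control the entropy in Theorem 4.1 by Proposition 4.2 applied with one measurement per function. For the lower bound, (5) and Theorem 4.1 give, for a large enough constant $C'$,
$$n(C'\varepsilon,1)/m\le1+C\varepsilon^{-2}H_1(C\varepsilon)/m\le CL^2\varepsilon^{-4}n(\varepsilon,m).$$
We also have $n(C'\varepsilon,\infty)\le n(\varepsilon,m)$.

*Part 2.* This follows from (5) and Proposition 4.2.

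*Part 3.* The hypothesis implies $n(\varepsilon,\infty)\le n$ and $H_1(C\varepsilon)\le CNL^2/\varepsilon^2$. Insert both bounds into Theorem 4.1 at accuracy $C'\varepsilon$. ∎

## C PROOFS FOR SECTION 4.2

Given inputs $x_1,\dots,x_n$, we identify a function $h$ with the family $(h(x_i,\cdot))_i$. We write $\langle u,h\rangle_n=\frac1n\sum_i\int u_i(\theta)h(x_i,\theta)\,d\theta$, with associated norm $\|\cdot\|_n$. The subscript $\rho$ denotes the population versions.

### C.1 A consequence of proper learning from complete functions

For independent uniform signs $\sigma_i$, define
$$D(n)=\sup\ \mathbb E\sup_{h\in\mathcal F-c}\big(2\langle\sigma u,h\rangle_n-\|h\|_n^2\big)\in[0,1].$$
The outer supremum is over *designs*: a center $c\in\mathcal F$, inputs $x_1,\dots,x_n$, and functions $u_i:\Theta\to[-1,1]$.

**Lemma C.1.** *For every $k\ge1$, $D(3k)\le8\,\mathcal E_{\rm pr}(k,\infty)$.*

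*Proof.* Fix a design of size $n=3k$, and let $v$ be its value. For each $A\subset[n]$ of size $k$, let $h_A$ maximize $2\langle\sigma u1_A,h\rangle_n-\|h\|_n^2$ over $\mathcal F-c$, as a function of $(\sigma_i)_{i\in A}$. For a uniformly random $A$, put
$$\lambda=2\,\mathbb E\langle\sigma u1_A,h_A\rangle_n,\qquad\zeta=\mathbb E\|h_A\|_n^2.$$

Consider the uniform law on the examples $(x_i,c(x_i,\cdot)+\sigma_iu_i)$. Under this law,
$$\mathcal R(c)-\mathcal R(c+h)=2\langle\sigma u,h\rangle_n-\|h\|_n^2.$$
The indices of $k$ training examples can be extended to a uniformly random set $A$ of size $k$. Given $A$, the learner's output is independent of the signs outside $A$. A proper learner thus improves on $c$ by at most $\lambda-\zeta$ on average, and
$$v\le\lambda-\zeta+\mathcal E_{\rm pr}(k,\infty).\tag{6}$$

We now compare $\lambda-\zeta$ with $D(n)$ in two ways.

First, fix a partition of $[n]$ into three sets $A_1,A_2,A_3$ of size $k$. Let $h=\frac13\sum_jh_{A_j}$ and $\bar h=\mathbb E_\sigma h$. By convexity, $c+\bar h$ and $c+h$ belong to $\mathcal F$. Use the center $c+\bar h$ and the candidate $h-\bar h$. The three functions $h_{A_j}$ are independent, so averaging over partitions gives
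$$D(n)\ge\lambda-\zeta/3.$$

Second, take the design with center $c$ that consists of three copies of each $(x_i,u_i)$, $i\in A$. Use the candidate $h_A$ evaluated at the majority signs of the triples. Given its majority $s$, the sum of three signs has mean $3s/2$. Averaging over $A$ gives
$$D(n)\ge\tfrac32\lambda-3\zeta.$$

Combining these with weights $3/5$ and $4/15$ gives $\lambda-\zeta\le\frac{13}{15}D(n)$. Insert this into (6) and take the supremum over designs. ∎

### C.2 Joint imputation

**Lemma C.2.** *Fix $c\in\mathcal F$ and examples $(x_i,y_i)_{i\le n}$. From their records one can compute functions $\widetilde y_i:\Theta\to[-2,2]$ such that*
$$\mathbb E\sup_{h\in\mathcal F-c}\big(2|\langle\widetilde y-y,h\rangle_n|-\tfrac12\|h\|_n^2\big)\le C\omega(nm).$$

*Proof.* Let $N=nm$, fix $r$ with $J(r)<\infty$, and let $\mathcal B=\{h\in\mathcal F-c:\|h\|_n\le r\}$. For $j\ge1$, take an $r2^{-j}$-net of $\mathcal B$ with at most $\exp H_2(r2^{-j})$ elements. Let $\Pi_jh$ be a nearest point to $h$ in this net, and let $\Pi_0h=0$.

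The links $v=\Pi_jh-\Pi_{j-1}h$ have norm at most $u_j=3r2^{-j}$. There are at most $e^{E_j-1}$ of them, where $E_j=1+2H_2(r2^{-j})$.

Let $\bar v$ be $v$ clipped to $[-\tau_j,\tau_j]$, with $\tau_j=u_j\sqrt{N/E_j}$. We estimate $\langle y,v\rangle_n$ by
$$\frac1N\sum_{i,p}y_i(\theta_{ip})\,\bar v(x_i,\theta_{ip}).$$
The bias is at most $2u_j^2/\tau_j$. The summands are independent, bounded by $2\tau_j$, and have average variance at most $4u_j^2$. By Bernstein's inequality and a union bound, the largest error over the links of level $j$ has root mean square at most
$$C\big(u_j^2/\tau_j+u_j\sqrt{E_j/N}+\tau_jE_j/N\big)\le Cu_j\sqrt{E_j/N}.$$

Summing over levels defines estimates $\widehat\lambda(h)$ such that $\sup_{h\in\mathcal B}|\widehat\lambda(h)-\langle y,h\rangle_n|$ has root mean square at most $CJ(r)/\sqrt N$.

Choose $\widetilde y$, with values in $[-2,2]$, to minimize $\sup_{h\in\mathcal B}|\widehat\lambda(h)-\langle\widetilde y,h\rangle_n|$. The true $y$ is a candidate. By the triangle inequality, $R=\sup_{h\in\mathcal B}|\langle\widetilde y-y,h\rangle_n|$ satisfies $\mathbb ER^2\le CJ(r)^2/N$.

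By convexity, $|\langle\widetilde y-y,h\rangle_n|\le R\max(1,\|h\|_n/r)$ for all $h\in\mathcal F-c$. The supremum in the statement is therefore at most $r^2+2R^2/r^2$. Optimizing over $r$ concludes the proof. ∎

### C.3 Proof of Proposition 4.3

Let $c\in\mathcal F$ be the output of a minimax proper learner on the first $n$ records, and condition on it. Put $\xi=Y-c(X,\cdot)$, so that $|\xi|\le3$. Apply Lemma C.2 to the next $t=3k$ records, and define
$$\Delta_1=\sup_{h\in\mathcal F-c}\big(2\langle\xi,h\rangle_t-2\langle\xi,h\rangle_\rho-\tfrac12\|h\|_t^2-\tfrac12\|h\|_\rho^2\big),$$
$$\Delta_2=\sup_{h\in\mathcal F-c}\big(2|\langle\widetilde y-y,h\rangle_t|-\tfrac12\|h\|_t^2\big).$$
We have $\mathbb E\Delta_2\le C\omega(km)$.

To bound $\Delta_1$, replace the population terms by an independent sample using Jensen's inequality, and symmetrize. The sum of the two quadratic terms is invariant under the exchanges, so
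$$\mathbb E\Delta_1\le\mathbb E\sup_h\big(4\langle\sigma\xi,h\rangle_t-\|h\|_t^2\big)\le36D(3k).$$
The last step takes $u=\xi/3$ and uses $h/6\in\mathcal F-c$. By Lemma C.1, $\mathbb E\Delta_1\le C\mathcal E_{\rm pr}(k,\infty)$.

Now define a law $Q$ on complete examples. With probability $1/3$ it returns a uniformly chosen $(x_i,\widetilde y_i)$. With probability $2/3$ it returns $(X,c(X,\cdot))$ for a fresh input $X$. The last $k$ records supply enough inputs to simulate $k$ independent examples from $Q$. Three times the difference of the $Q$-risks of $c+h$ and $c$ equals
$$\Phi(h)=2\|h\|_\rho^2+\|h\|_t^2-2\langle\widetilde y-c,h\rangle_t.$$
Run a minimax proper learner for complete functions on these examples, and let $c+\widehat h$ be its output. For every fixed $h\in\mathcal F-c$,
$$\mathbb E\Phi(\widehat h)\le\mathbb E\Phi(h)+3\mathcal E_{\rm pr}(k,\infty).$$

On the one hand, the definitions of $\Delta_1$ and $\Delta_2$ give
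$$\Phi(\widehat h)\ge\tfrac32\|\widehat h\|_\rho^2-2\langle\xi,\widehat h\rangle_\rho-\Delta_1-\Delta_2\ge\mathcal R(c+\widehat h)-\mathcal R(c)-\Delta_1-\Delta_2.$$
On the other hand, for $f\in\mathcal F$ and $h=\frac27(f-c)$,
$$\mathbb E\Phi(h)\le\tfrac72\|h\|_\rho^2-2\langle\xi,h\rangle_\rho+\mathbb E\Delta_2=\tfrac27\big(\mathcal R(f)-\mathcal R(c)\big)+\mathbb E\Delta_2.$$
Together these yield
$$\mathbb E\mathcal R(c+\widehat h)-\mathcal R(f)\le\tfrac57\big(\mathcal R(c)-\mathcal R(f)\big)+C\big(\mathcal E_{\rm pr}(k,\infty)+\omega(km)\big).$$
It remains to average over $c$. ∎

### C.4 Proof of Theorem 4.2

Constants may now depend on $b$, on $\varphi(1)$ and on the constants in the hypotheses. Put $\alpha=2/b-2\in(0,2)$ and $\delta_N=N^{-b/2}$.

**Entropy.** For $\delta\le2$, there is an integer $N\le C\delta^{-2/b}$ with $\mathcal E_{\rm pr}(N,1)<\delta^2/8$. Apply Lemma A.3 with $M'=1$. Any $\delta$-separated subset of a ball of radius $2\delta$ centered in $\mathcal F$ then has log-cardinality at most $2(4N\delta^2/3+\log2)\le C\delta^{-\alpha}$.

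It follows that $H_2(\delta)\le H_2(2\delta)+C\delta^{-\alpha}$. Since $H_2$ vanishes on $[2,\infty)$, summing over dyadic scales gives
$$H_2(\delta)\le C\delta^{-\alpha},\qquad J(r)\le Cr^{1-\alpha/2}\ \ (r\le1),\qquad\omega(N)\le CN^{-b}.\tag{7}$$
The last bound takes $r=\delta_N$.

**Upper bound.** Fix $m$ and let $e(n)=\varphi(n)+(nm)^{-b}$, so that $ne(n)$ is nondecreasing. For $n\ge24$, apply Proposition 4.3 three times with $k=\lfloor n/24\rfloor$. Since $e(k)\le48e(n)$, we get
$$\mathcal E_{\rm pr}(n,m)\le(5/7)^3\,\mathcal E_{\rm pr}(\lceil n/2\rceil,m)+Ce(n).$$
Moreover $e(\lceil n/2\rceil)\le2e(n)$ and $2(5/7)^3<1$. For $n<24$, the excess risk is bounded and $e(n)\ge\varphi(1)/24$. Induction gives $\mathcal E_{\rm pr}(n,m)\le Ce(n)$.

**Lower bound.** We have $\mathcal E_{\rm pr}(n,m)\ge\mathcal E_{\rm pr}(n,\infty)$, so only the term $(nm)^{-b}$ needs proof. Applying Proposition 4.3 $j$ times, with one measurement per function and $k=N$, gives
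$$\mathcal E_{\rm pr}(8jN,1)\le(5/7)^j\,\mathcal E_{\rm pr}(4jN,1)+C\big(\mathcal E_{\rm pr}(N,\infty)+\omega(N)\big).$$
For a large enough constant $j$, the first term on the right is at most half of the left-hand side. Hence there is $c_0>0$ such that, for all $N$,
$$\mathcal E_{\rm pr}(N,\infty)+\omega(N)\ge c_0N^{-b}.$$

Take $r=c_1\delta_N$ and $u=c_2\delta_N$ with $0<c_2<c_1<1$. Using $J(r)\le J(u)+r\sqrt{1+H_2(u)}$ and (7), we find
$$\omega(N)\le\big(c_1^2+Cc_2^{2-\alpha}/c_1^2\big)N^{-b}+2\big(1+H_2(c_2\delta_N)\big)/N.$$
Choose $c_1$ and then $c_2$ so that the coefficient of $N^{-b}$ is at most $c_0/2$. For every $N$, we then have
$$\mathcal E_{\rm pr}(N,\infty)\ge\tfrac{c_0}4N^{-b}\qquad\text{or}\qquad H_2(c_2\delta_N)\ge\tfrac{c_0}8N^{1-b}-1.$$

Set $N=Knm$ for a large constant integer $K$. In the first case we are done, because $\mathcal E_{\rm pr}(n,m)\ge\mathcal E_{\rm pr}(N,\infty)$.

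In the second case, apply Lemma A.3 to a packing at scale $c_2\delta_N$ and a cover at scale $r=\delta_{nm}$. By (7), $\log M'+nmr^2/3\le C(nm)^{1-b}$. The condition of the lemma therefore holds once $K$ is large enough, and $\mathcal E_{\rm pr}(n,m)\ge c_2^2(Knm)^{-b}/8$. ∎

## D PROOFS FOR SECTION 5.2

### D.1 A common construction

Let $M=\lceil e^d\rceil$ and $\mathcal X=\{-1,1\}^M$. Let $r_1,\dots,r_M$ be $\pm1$-valued functions on $[1/2,1]$, orthonormal for the normalized scalar product $\langle\cdot,\cdot\rangle_*$ on that interval. For $\beta,\tau\in(0,1]$, the class consists of the functions
$$f_j(x,\theta)=\beta x_j\ \text{ for }\theta<1/2,\qquad f_j(x,\theta)=\tau r_j(\theta)\ \text{ for }\theta\ge1/2.$$

With $m=1$, the problem is a bounded scalar regression with $M$ candidates. Mirror averaging has expected excess risk at most $C\log M/n$ there (Juditsky et al., 2008). Thus $n(\varepsilon',1)\le Cd/\varepsilon'$.

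For the lower bounds, fix $v\in[0,2]$ and $t\in[0,1]$. Under $\rho_j$, the input is uniform and $Y=vX_j$ on $[0,1/2)$. On $[1/2,1]$ the measurements are independent signs with mean $tr_j$, as Lemma A.2 allows. We reveal the sign $X_j$ of every example to the learner, which can only help it.

Let $\mathbb P_0$ be the law of the data when all revealed and measured signs are independent and fair. The likelihood ratio of $\rho_j$ has second moment at most $2^n(1+t^2)^{nm}$ under $\mathbb P_0$. Suppose that $n(1+mt^2)\le d/2$, and draw $j$ uniformly. By the Cauchy–Schwarz inequality, any estimator $\widehat\jmath$ is correct with probability at most
$$\frac1M\sum_je^{d/4}\sqrt{\mathbb P_0(\widehat\jmath=j)}\le e^{-d/4}.$$
Applying this to a draw from the posterior $\pi$ gives $\mathbb E\sum_j\pi_j^2\le e^{-d/4}$.

The regression functions $\eta_j$ of the laws $\rho_j$ are orthogonal, with squared norm at most $3$. Hence any learner satisfies
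$$\mathbb E[\mathcal R(0)-\mathcal R(\widehat g)]\le\mathbb E\Big\|\sum_j\pi_j\eta_j\Big\|^2\le3e^{-d/4}.$$
Computing $\mathcal R(0)-\mathcal R(f_j)$, we find that its average excess risk is at least
$$v\beta+t\tau-\tfrac12(\beta^2+\tau^2)-3e^{-d/4}\qquad\text{whenever }n(1+mt^2)\le d/2.\tag{8}$$

### D.2 Proof of Proposition 5.1

*Part 1.* Take $\tau=1$ and $\beta=2-\sqrt3$, so that $4\beta=\beta^2+1$. With $v=2$ and $t=2\varepsilon$, we have $mt^2\le5$, and (8) equals $2\varepsilon-3e^{-d/4}$. Hence $n(\varepsilon,m)\ge d/12$ for large $d$.

Now let $\rho$ be arbitrary. Since $|Y|\le2$,
$$\mathcal R(0)-\mathcal R(f_j)\le\tfrac12(4\beta-\beta^2-1)+\mathbb E\langle Y,r_j\rangle_*=\mathbb E\langle Y,r_j\rangle_*.$$
Let $\bar Y$ be the average of $C\varepsilon'^{-2}\log(1/\varepsilon')$ complete outputs, and list the indices $j$ with $\langle\bar Y,r_j\rangle_*\ge\varepsilon'/4$. By Bessel's inequality, there are at most $64/\varepsilon'^2$ of them.

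Either the zero predictor has excess risk at most $\varepsilon'/2$, or an optimal $f_j$ has $\mathbb E\langle Y,r_j\rangle_*>\varepsilon'/2$. In the latter case, Hoeffding's inequality shows that $j$ is listed except with probability $\varepsilon'/100$. Minimizing the empirical risk over the list and the zero predictor, on as many fresh examples, gives expected excess risk at most $\varepsilon'$.

To see that uniform convergence is slow, let $X$ be uniform. Let $Y=2\sigma$ on $[0,1/2)$ for an independent fair sign $\sigma$, and $Y=0$ elsewhere. If $n\le d$, then with probability tending to one as $d\to\infty$, some coordinate $X_j$ equals $\sigma$ on the whole sample. The empirical and true risks of $f_j$ then differ by $2\beta$.

*Part 2.* Take $d=m^2$, $v=\beta=1$ and $t=\tau=m^{-1/2}$. Each $\rho_j$ is well specified, and (8) exceeds $1/4$ for $n\le d/4$. Hence $n_{\rm ws}(1/4,m)\ge m^2/4$.

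Under any well-specified law with regression function $f_j$, the average $\bar Y$ of $n$ complete outputs satisfies $\mathbb E\|\bar Y-\tau r_j\|_*^2\le4/n$. The functions $\tau r_j$ are at pairwise distance $\sqrt{2/m}$. Choosing the one closest to $\bar Y$ therefore fails with probability at most $8m/n$, and $n_{\rm ws}(\varepsilon',\infty)\le Cm/\varepsilon'$. Finally, $n_{\rm ws}(\varepsilon',1)/m\le Cd/(m\varepsilon')=Cm/\varepsilon'$. ∎
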